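# Lower bounds for the number of Motzkin decomposable summands of a convex function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many Motzkin decomposable functions are needed to represent a finite-valued convex function, allowing subtraction and disregarding a bounded set. In the plane, a sum of $k$ translates of a non-polyhedral sublinear function needs exactly $k$ terms, provided that no two centers are aligned in one exceptional direction. For the Euclidean norm of the plane, distinct centers suffice. In every dimension $n\ge3$, a generic sum of $k$ Motzkin decomposable functions, in the sense of Baire category, needs $k$ terms. For $n\ge 2$, no finite number of terms represents $\sqrt{1+\|x\|^2}$, and no modulus of continuity $\omega$ of the conjugate with $\omega(t)/t\to\infty$ at zero guarantees a finite representation.

**Keywords:** Motzkin decomposition, Legendre-Fenchel conjugate, Hankel matrix, spherical mean.

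## 1 Introduction

A Motzkin decomposable (M-decomposable) set is the sum of a compact convex set and a closed convex cone. These sets, and the functions having them as epigraphs, were introduced in [1]. Martínez-Legaz and Thibault [4] characterized such functions through their subdifferentials. They deduced that a finite-valued convex function is M-decomposable exactly when its conjugate is Lipschitz on its domain. The property survives the addition of an affine function [2, 4], sums in separate variables, and linear compositions satisfying a range condition [4]. Stability results for sets can be found in [3, 5].

Examples in [4, Section 4] show that general sums and compositions destroy M-decomposability. They leave room for weaker forms of stability. Every finite sum of M-decomposable functions might be a sum of boundedly many of them, the bound depending only on the dimension. Likewise, a linear composition might always be a finite sum, or at least a finite linear combination, of M-decomposable functions. The earlier examples known to us show only that one term is not enough.

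We prove that both statements fail in every dimension $n\ge2$. Section 2 defines the length of a function as the least number of terms needed. Section 3 shows that $k$ translates in general position of any non-polyhedral sublinear function on $\mathbb R^2$ have a sum of length exactly $k$. Section 4 derives explicit and generic sums of length $k$ in higher dimensions. Section 5 gives an obstruction to finite length and applies it to compositions and to the Lipschitz criterion.

The passage in Section 3 from a linear relation to an algebraic curve follows the idea of the converse of Abel's theorem, which originates in Lie's work on surfaces of double translation (see [6, Chapter 4], and [9] for an approach through traces). We also use classical arguments of Kronecker and Fatou on rational power series. All of these are proved in the form needed, since our functions need not be smooth. Section 5 uses the parametrization behind the Steiner formula for parallel bodies [8].

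## 2 Preliminaries

We write $\mathbb B$ for the closed Euclidean unit ball of $\mathbb R^n$, $f^*$ for the Legendre-Fenchel conjugate of $f$, and $\delta_B$ for the indicator function of a set $B$. If $B$ is compact and convex and $u\neq0$, then $B_u$ is the set of maximizers of $\langle u,\cdot\rangle$ on $B$. Other notation follows [7].

The next result is Corollary 8 of [4]; its last assertion is established in the proof given there.

**Theorem 1** *A convex function $f:\mathbb R^n\to\mathbb R$ is M-decomposable if and only if $f^*$ is Lipschitz on its domain. If $R$ is a Lipschitz constant, then $\operatorname{dom}f^*=\partial f(R\mathbb B)$.*

For $R>0$, let $\mathcal M_R$ be the set of convex functions $f:\mathbb R^n\to\mathbb R$ whose conjugate is $R$-Lipschitz on its domain. Its members are exactly the functions
$$
f(x)=\max_{p\in B}\big(\langle x,p\rangle-g(p)\big),\tag{1}
$$
where $B$ is nonempty, compact and convex, and $g:\mathbb R^n\to\mathbb R$ is convex and $R$-Lipschitz. Indeed, (1) means that $f^*=g+\delta_B$, and for $f\in\mathcal M_R$ one can take for $g$ the infimal convolution of $f^*$ and $R\|\cdot\|$. The function (1) depends continuously on $(B,g)$, for Hausdorff convergence of sets and locally uniform convergence of functions.

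**Definition 2** *The length $\ell(F)$ of $F:\mathbb R^n\to\mathbb R$ is the least integer $N\geq0$ such that*
$$
F=\alpha+\sum_{i=1}^N\varepsilon_if_i\quad\text{outside a bounded set},\tag{2}
$$
*where $\alpha$ is affine, $\varepsilon_i\in\{-1,1\}$, and each $f_i:\mathbb R^n\to\mathbb R$ is M-decomposable. If there is no such $N$, then $\ell(F)=+\infty$.*

Positive multiples of M-decomposable functions are M-decomposable, so arbitrary real coefficients give the same length. Extended-valued summands give nothing more either, because a convex function that is finite outside a bounded set is finite everywhere. A lower bound for $\ell(F)$ applies in particular to representations of $F$ as a sum on the whole space.

A translate of a finite sublinear function is M-decomposable, as its epigraph is a translated cone. Hence a linear combination of $k$ such translates has length at most $k$.

## 3 Sums of translates in the plane

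Points of $\mathbb R^2$ will be written $(t,y)$, and the line $y=b+ts$ will be identified with the pair $(s,b)$. We first describe an M-decomposable function on a half-plane by a measure on lines.

**Lemma 3** *Let $n=2$ and $f\in\mathcal M_R$. There is a finite positive Borel measure $\mu$ on*
$$
\Lambda_R:=\{(s,b):|b|\le R(1+|s|)\}
$$
*with the following properties.*

*(a) For $t\ge R$, the distributional second derivative of $f(t,\cdot)$ is the image of $\mu$ under $(s,b)\mapsto b+ts$.*

*(b) If $(s,b),(s',b')\in\operatorname{supp}\mu$ and $s<s'$, then $b+Rs\le b'+Rs'$.*

*(c) There is a Borel function $c:\mathbb R\to\mathbb R$ such that, for all but countably many $s$, the relation $(s,b)\in\operatorname{supp}\mu$ implies $b=c(s)$.*

**Proof.** Let $I$ be the projection of $B:=\operatorname{dom}f^*$ onto the second axis. For $q\in I$ put
$$
\beta(q):=\max\{p:(p,q)\in B\},\qquad \gamma(q):=f^*(\beta(q),q).
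$$
The function $\beta$ is concave and upper semicontinuous on a compact interval, hence continuous. So $\gamma$ is continuous too.

For $t\ge R$, the function $p\mapsto f^*(p,q)-tp$ is nonincreasing on its domain. Therefore
$$
\varphi_t(q):=\min_p\big(f^*(p,q)-tp\big)=\gamma(q)-t\beta(q).
$$
This function is convex, being a partial infimum of a convex function, and
$$
f(t,y)=\max_{q\in I}\big(yq-\varphi_t(q)\big).
$$

On $\operatorname{int}I$ consider the right derivatives $s(q):=-\beta'_+(q)$ and $b(q):=\gamma'_+(q)$. The latter exists because $\gamma=\varphi_R+R\beta$. The Lipschitz property of $f^*$ gives $(s(q),b(q))\in\Lambda_R$. Let $\mu$ be the image of Lebesgue measure on $\operatorname{int}I$ under $q\mapsto(s(q),b(q))$; thus $\mu=0$ if $I$ is a point.

The right derivative of $f(t,\cdot)$ at $y$ is the largest maximizer of $q\mapsto yq-\varphi_t(q)$. This maximizer equals
$$
\min I+\operatorname{Leb}\{q\in\operatorname{int}I:b(q)+ts(q)\le y\},
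$$
which proves (a).

Both $s(\cdot)$ and $b(\cdot)+Rs(\cdot)=(\varphi_R)'_+$ are nondecreasing. Hence the implication in (b) holds on the range of $(s(\cdot),b(\cdot))$, and then on its closure.

By (b), the intervals spanned by the values of $b+Rs$ on different vertical fibers of $\operatorname{supp}\mu$ have disjoint interiors. Only countably many are nondegenerate. We obtain (c) by letting $c(s)$ be the largest element of the fiber over $s$, or $0$ if that fiber is empty. ■

Let $h:\mathbb R^2\to\mathbb R$ be sublinear. A unit vector $\theta$ will be called a *non-polyhedral direction* of $h$ if there is no neighborhood of $\theta$ on which $h$ is a maximum of finitely many linear functions. By compactness of the circle, every non-polyhedral $h$ has such a direction.

**Theorem 4** *Let $h:\mathbb R^2\to\mathbb R$ be sublinear, with a non-polyhedral direction $\theta$. Let $a_1,\dots,a_k\in\mathbb R^2$ satisfy $a_j-a_{j'}\notin\mathbb R\theta$ for $j\ne j'$, and let $w_1,\dots,w_k$ be nonzero real numbers. Then*
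$$
\ell\Big(\sum_{j=1}^kw_j\,h(\cdot-a_j)\Big)=k.
$$

**Proof.** Suppose that the function has a representation (2). We must show that $N\ge k$.

Choose orthonormal coordinates with $\theta=(1,0)$, and write $a_j=(t_j,y_j)$. The numbers $y_j$ are distinct. Let $\kappa$ be the second derivative of the Lipschitz convex function $h(1,\cdot)$, which is a finite positive measure. The point $0$ is an accumulation point of $\operatorname{supp}\kappa$. Otherwise $h$ would be a maximum of two linear functions near $\theta$.

Put $b_j(s):=y_j-t_js$, and let $\nu_j$ be the image of $\kappa$ under $s\mapsto(s,b_j(s))$. By homogeneity, for $t>t_j$ the second derivative of $y\mapsto h(t-t_j,y-y_j)$ is the image of $\nu_j$ under $(s,b)\mapsto b+ts$.

Take $R>\max_j\|a_j\|$ so large that every $f_i$ lies in $\mathcal M_R$ and (2) holds for $t\ge R$. Let $\mu_i$ and $c_i$ be given by Lemma 3 for $f_i$. Then
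$$
\sigma:=\sum_{j=1}^kw_j\nu_j-\sum_{i=1}^N\varepsilon_i\mu_i
$$
is a finite signed measure on $\Lambda_R$, and its image under $(s,b)\mapsto b+ts$ vanishes for every $t\ge R$.

*Step 1: the moments of $\sigma$.* For $\zeta\in C_c^\infty(\mathbb R)$ and $0<\tau\le1/(2R)$, taking $t=1/\tau$ gives
$$
\int\zeta(s+\tau b)\,d\sigma=0 .
$$
On $\Lambda_R$ we have $|s+\tau b|\ge(|s|-1)/2$, so these integrands vanish outside a fixed compact subset of $\Lambda_R$. Differentiating $m$ times and letting $\tau\downarrow0$, we get $\int\zeta^{(m)}(s)b^m\,d\sigma=0$.

Thus the projection of $b^m\sigma$ onto the $s$-axis has zero $m$-th derivative. Consequently there are real polynomials $P_m$, $m\ge0$, such that
$$
\int_{E\times\mathbb R}b^m\,d\sigma=\int_EP_m(s)\,ds\quad\text{for every bounded Borel set }E.\tag{3}
$$

*Step 2: the case where $\kappa$ is singular.* Suppose that $\kappa$ is carried by a Lebesgue-null Borel set $Z$. For a bounded Borel set $E\subset Z$, the measure $\sigma(E\times\cdot)$ has compact support, and all its moments vanish by (3). It is therefore zero. Hence $\sigma$ vanishes on $Z\times\mathbb R$, and
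$$
\operatorname{supp}\Big(\sum_jw_j\nu_j\Big)\subset\bigcup_i\operatorname{supp}\mu_i.\tag{4}
$$
Choose a strictly monotone sequence $s_m\to0$ in $\operatorname{supp}\kappa$. For large $m$, the $k$ points $(s_m,b_j(s_m))$ are distinct. Each has a neighborhood in which only the corresponding $\nu_j$ has mass, so each belongs to the left side of (4).

Suppose that some $\operatorname{supp}\mu_i$ contains the points with two fixed indices $j\ne j'$ for infinitely many $m$. For any two such values with $s_m<s_{m'}$, Lemma 3(b) gives
$$
b_j(s_m)+Rs_m\le b_{j'}(s_{m'})+Rs_{m'},
$$
and the same inequality with $j,j'$ exchanged. In the limit we obtain $y_j=y_{j'}$, which is false. So, for large $m$, each $\operatorname{supp}\mu_i$ contains at most one of the $k$ points, and $N\ge k$.

From now on we assume that the absolutely continuous part of $\kappa$ has a nonzero density $\rho$.

*Step 3: an algebraic curve.* Let $\rho_i$ be the density of the absolutely continuous part of the first marginal of $\mu_i$. Writing $[b]$ for the unit mass at $b$, define
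$$
\sigma_s:=\sum_{j=1}^kw_j\rho(s)\,[b_j(s)]-\sum_{i=1}^N\varepsilon_i\rho_i(s)\,[c_i(s)].\tag{5}
$$
Apply (3) to sets $E$ disjoint from a null set that carries all the singular parts and contains the exceptional points of Lemma 3(c). We find that, for almost every $s$,
$$
\int b^m\,d\sigma_s=P_m(s)\quad\text{for all }m\ge0.\tag{6}
$$

Let $A:=\mathbb R[s]$, and consider the formal series
$$
\Phi:=\sum_{m\ge0}P_m\,z^{-m-1}\in A((z^{-1})).
$$
Since $\sigma_s$ has at most $k+N$ atoms, the infinite Hankel matrix $(P_{m+m'}(s))_{m,m'\geq0}$ has rank at most $k+N$ for almost every $s$. Its minors of order $k+N+1$ are therefore zero polynomials, and its columns are linearly dependent over $\mathbb R(s)$. Equivalently, there is a nonzero $H\in A[z]$ such that $Q:=H\Phi\in A[z]$.

Choose $H$ of least degree in $z$, with coefficients having no common nonconstant factor in $A$. By minimality, $H$ and $Q$ are coprime in $\mathbb R(s)[z]$. Hence there are $U,V\in A[z]$ and $\Delta\in A\setminus\{0\}$ with
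$$
\Delta=UH+VQ=H(U+V\Phi).\tag{7}
$$

We claim that $H$ may be taken monic in $z$. Let $\pi$ be an irreducible factor of $\Delta$. The Laurent series over $A/\pi A$ form a field, in which $H$ is nonzero. So (7) shows that $\pi$ divides every coefficient of $U+V\Phi$. Cancelling the irreducible factors of $\Delta$ one at a time, we see that $H$ is invertible in $A((z^{-1}))$. Its leading coefficient is thus a nonzero constant, which proves the claim.

By (6), for almost every $s$,
$$
\frac{Q(s,z)}{H(s,z)}=\int\frac{d\sigma_s(b)}{z-b},
$$
and by (7) the fraction is in lowest terms when $\Delta(s)\neq0$. Therefore, for almost every $s$, the complex zeros of $H(s,\cdot)$ are simple and are exactly the atoms of $\sigma_s$. The masses of these atoms are the residues of $Q/H$.

Let $J_0$ be the set of indices $j$ for which $H(s,b_j(s))$ is the zero polynomial. We can write
$$
H(s,z)=H_1(s,z)\prod_{j\in J_0}\big(z-b_j(s)\big),
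$$
with $H_1\in A[z]$ monic of some degree $e\ge0$. None of the $k$ polynomials $H_1(s,b_j(s))$ is zero. For $j\notin J_0$ this follows from the definition of $J_0$, and for $j\in J_0$ from the simplicity of the zeros.

For almost every $s$, the mass of $\sigma_s$ at $b_j(s)$ is then $r_j(s)$, where $r_j:=0$ for $j\notin J_0$, and
$$
r_j(s):=\frac{Q(s,b_j(s))}{H_1(s,b_j(s))\prod_{j'\in J_0\setminus\{j\}}\big(b_j(s)-b_{j'}(s)\big)}\quad\text{for }j\in J_0.\tag{8}
$$
By (5), $|r_j|\le\sum_{j'}|w_{j'}|\rho+\sum_i\rho_i$ almost everywhere. So each rational function $r_j$ is integrable on $\mathbb R$.

*Step 4: counting the summands.* Since $\rho>0$ on a set of positive measure, we can fix $s_0$ with $\rho(s_0)>0$ at which all the almost-everywhere statements above hold. Discarding finitely many further points, we also require that:

- the numbers $b_j(s_0)$ are distinct, and none is a zero of $H_1(s_0,\cdot)$;
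- two of the rational functions $r_j/w_j$ agree at $s_0$ only if they are identical.

Let
$$
J:=\big\{j:b_j(s_0)\notin\{c_1(s_0),\dots,c_N(s_0)\}\big\}.
$$
The $e$ zeros of $H_1(s_0,\cdot)$ are distinct atoms of $\sigma_{s_0}$, different from every $b_j(s_0)$. By (5) they occur among the numbers $c_i(s_0)$. So do the $k-|J|$ numbers $b_j(s_0)$ with $j\notin J$. Hence
$$
N\ge e+k-|J|.\tag{9}
$$

It remains to prove that $e\ge|J|$, and we may assume $J\neq\emptyset$. For $j\in J$, (5) gives $r_j(s_0)/w_j=\rho(s_0)\ne0$. Thus $J\subset J_0$, and the functions $r_j/w_j$, $j\in J$, are all equal to one nonzero rational function $r$. Being integrable on $\mathbb R$, this function is not a polynomial and has no real pole. It therefore has a pole $\xi\in\mathbb C\setminus\mathbb R$.

The numbers $b_j(\xi)=y_j-t_j\xi$, $1\le j\le k$, are distinct, because the real points $(t_j,y_j)$ are distinct and $\xi$ is not real. In view of (8), the pole at $\xi$ forces $H_1(\xi,b_j(\xi))=0$ for every $j\in J$. The monic polynomial $H_1(\xi,\cdot)$ of degree $e$ thus has at least $|J|$ zeros. With (9), this gives $N\ge k$. ■

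**Corollary 5** *(a) For distinct $a_1,\dots,a_k\in\mathbb R^2$, the function $\sum_{j=1}^k\|\cdot-a_j\|$ on $\mathbb R^2$ has length $k$.*

*(b) Let $h:\mathbb R^2\to\mathbb R$ be sublinear. If $h$ is polyhedral, all finite sums of its translates are M-decomposable. Otherwise, for every $k$, some sum of $k$ translates has length $k$.*

**Proof.** Every unit vector is a non-polyhedral direction of the Euclidean norm, so one can choose $\theta$ parallel to none of the differences $a_j-a_{j'}$. This gives (a). For (b), sums of polyhedral convex functions are polyhedral, hence M-decomposable [7, Theorem 19.1]. The other assertion follows from Theorem 4. ■

## 4 Sums in higher dimensions

Restriction to a plane does not preserve M-decomposability, so it cannot be used to transfer Theorem 4 to $\mathbb R^n$. We take limits along rays instead.

**Lemma 6** *Let $n\geq3$, let $\Pi$ be the orthogonal projection onto a two-dimensional subspace $V\subset\mathbb R^n$, and let $d\in V^\perp\setminus\{0\}$. Suppose that $F:\mathbb R^n\to\mathbb R$ and $G:V\to\mathbb R$ satisfy*
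$$
\lim_{t\to+\infty}\big(F(x+td)-\lambda t\big)=G(\Pi x)+\alpha_0(x)\quad\text{for all }x\in\mathbb R^n,
$$
*with $\lambda\in\mathbb R$ and $\alpha_0$ affine. Then $\ell(G)\le\ell(F)$.*

**Proof.** For $u\ne0$, consider the functions $\psi$ for which there is a real number $\lambda'$, necessarily unique, such that
$$
T_u\psi(x):=\lim_{t\to+\infty}\big(\psi(x+tu)-\lambda' t\big)
$$
exists and is finite for every $x$. They form a vector space on which $T_u$ is linear. Changing $\psi$ on a bounded set does not change $T_u\psi$. Moreover, $T_u$ fixes affine functions, and it fixes $G\circ\Pi$ when $u\in V^\perp$.

For $f$ as in (1) and $\lambda'=\max_B\langle u,\cdot\rangle$, we have
$$
f(x+tu)-\lambda' t=\max_{p\in B}\big(\langle x,p\rangle-g(p)-t(\lambda'-\langle u,p\rangle)\big).
$$
By compactness, $T_uf$ exists and is given by (1) with $B_u$ in place of $B$.

Now take a representation (2) of $F$. Apply $T_d$, and then $T_{u_1},\dots,T_{u_{n-2}}$ for a basis $u_1,\dots,u_{n-2}$ of $V^\perp$. We obtain
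$$
G\circ\Pi+\alpha_0=\alpha+\sum_{i=1}^N\varepsilon_i\tilde f_i,
$$
where $\tilde f_i$ has the form (1) with data $(B_i,g_i)$, and $B_i\subset p_i+V$ for some $p_i\in V^\perp$. On $V$, the function $\tilde f_i$ has the form (1) with data $(\Pi B_i,\ g_i(p_i+\cdot))$. Restricting the identity to $V$ gives $\ell(G)\le N$. ■

**Corollary 7** *Let $n\ge3$, let $h:\mathbb R^n\to\mathbb R$ be sublinear, and put $B=\partial h(0)$. Suppose that, for some $d\ne0$, the face $B_d$ is two-dimensional and is not a polygon. Then there is a hyperplane $L$ through the origin such that*
$$
\ell\Big(\sum_{j=1}^kw_jh(\cdot-a_j)\Big)=k
$$
*whenever all $w_j\ne0$ and $a_j-a_{j'}\notin L$ for $j\ne j'$.*

**Proof.** Let $V$ be the subspace parallel to $B_d$, and let $h_0$ be the support function of $\Pi B_d$ on $V$. It has a non-polyhedral direction $\theta$. The operator $T_d$ sends $h(\cdot-a_j)$ to $h_0(\Pi(\cdot-a_j))$ plus an affine function. Apply Lemma 6 and Theorem 4 with $L:=\mathbb R\theta+V^\perp$. ■

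For example, the corollary applies to the norm $\sqrt{x_1^2+x_2^2}+|x_3|+\dots+|x_n|$, with $d=(0,0,1,\dots,1)$. The next result shows that maximal length is in fact typical.

**Theorem 8** *Let $n\ge3$, $k\geq1$ and $R>0$. With the topology of locally uniform convergence, $\mathcal M_R$ is completely metrizable, and*
$$
\{(f_1,\dots,f_k)\in\mathcal M_R^k:\ell(f_1+\dots+f_k)=k\}
$$
*is a dense $G_\delta$ subset of $\mathcal M_R^k$.*

**Proof.** Consider a locally uniformly convergent sequence in $\mathcal M_R$, written in the form (1). By Theorem 1, the sets $B=\partial f(R\mathbb B)$ are uniformly bounded, and so are the values of $g=f^*$ on them. By the Blaschke and Arzelà-Ascoli theorems, a subsequence of the data $(B,g)$ converges. So the limit function has the form (1). Thus $\mathcal M_R$ is closed in $C(\mathbb R^n)$, and hence completely metrizable.

For an integer $m\ge1$, let $E_m$ be the set of tuples in $\mathcal M_R^k$ whose sum agrees on $\{\|x\|\ge m\}$ with some function
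$$
\alpha+\sum_{i=1}^{k-1}\varepsilon_i\psi_i,
$$
where $\alpha$ is affine, $\varepsilon_i=\pm1$, $\psi_i\in\mathcal M_m$, and $|\alpha|,|\psi_i|\le m(1+\|\cdot\|)$. The admissible $\alpha$ and $\psi_i$ range over compact sets, so $E_m$ is closed. Since zero summands are allowed, $\bigcup_mE_m$ is the set of tuples whose sum has length less than $k$. It remains to prove that its complement is dense.

Let $f_j$ have data $(B_j,g_j)$ in (1). Put $V:=\operatorname{span}\{e_1,e_2\}$, with orthogonal projection $\Pi$. Choose $p_j\in(B_j)_{e_n}$ and $u_j\in\partial g_j(p_j)\subset R\mathbb B$. Take points $a_j\in R\mathbb B$ close to $u_j$, with distinct projections $\Pi a_j$. For small $\eta>0$ set
$$
\tilde g_j:=\max\{g_j,\ g_j(p_j)+\eta+\langle a_j,\cdot-p_j\rangle\}.
$$
This function is convex and $R$-Lipschitz, and it is affine with gradient $a_j$ near $p_j$. Moreover,
$$
0\le\tilde g_j-g_j\le\eta+\|a_j-u_j\|\,\|\cdot-p_j\|.
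$$

For small $\tau>0$, the disc $D_j:=p_j+\tau e_n+\tau(\mathbb B\cap V)$ lies in the neighborhood where $\tilde g_j$ is affine. It is the face of $\tilde B_j:=\operatorname{co}(B_j\cup D_j)$ in the direction $e_n$. The functions $\tilde f_j\in\mathcal M_R$ with data $(\tilde B_j,\tilde g_j)$ can be made arbitrarily close to $f_j$, and
$$
T_{e_n}\tilde f_j(x)=\tau\|\Pi x-\Pi a_j\|+\text{an affine function of }x.
$$
Lemma 6 and Corollary 5(a) give $\ell(\tilde f_1+\dots+\tilde f_k)=k$. ■

## 5 Composition and functions of infinite length

Let $M_F(r)$ denote the mean value of $F$ on the sphere of radius $r$ centered at the origin.

**Theorem 9** *Let $n\geq2$, and let $F:\mathbb R^n\to\mathbb R$ have finite length. Then, for some $R>0$, the restriction of $M_F$ to $(R,+\infty)$ extends holomorphically to $\mathbb C\setminus[-R,R]$.*

**Proof.** By linearity, it suffices to treat one M-decomposable function $f$. Put $B:=\operatorname{dom}f^*$.

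Subtracting a linear function does not change $M_f$, so we may assume that $0$ is in the relative interior of $B$. Let $W:=\operatorname{span}B$. Adding $\operatorname{dist}(\cdot,W)$ to $f$ changes $M_f$ by a multiple of $r$. It replaces $f^*$ by the function $p+p'\mapsto f^*(p)$ on $B+(\mathbb B\cap W^\perp)$, which is again Lipschitz. We may therefore assume that $0\in\operatorname{int}B$. The polar $D$ of $B$ is then a convex body with $0\in\operatorname{int}D$.

The recession function of $f$ is $\delta_B^*$ [7, Theorem 13.3]. Hence $\operatorname{epi}f=K+\operatorname{epi}\delta_B^*$, with $K$ compact. Let $t_0$ be the largest last coordinate of a point of $K$, and put $C:=\{f\le t_0\}$. For $\tau\ge0$,
$$
\{f\le t_0+\tau\}=\bigcup_{(y,v)\in K}\big(y+(t_0+\tau-v)D\big)=C+\tau D.
$$
Thus, outside the compact convex set $C$, we have $f=t_0+u$, where
$$
u(x):=\min\{\tau\ge0:x\in C+\tau D\}.
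$$

Fix $R,\eta>0$ with $C\subset\operatorname{int}(R\mathbb B)$ and $\eta\mathbb B\subset\operatorname{int}D$, and put $\Omega:=\mathbb C\setminus[-R,R]$. It suffices to extend
$$
\Psi(r):=\int_{r\mathbb B}u(x)\,dx\qquad(r>R)
$$
holomorphically to $\Omega$, because $M_u(r)$ is a constant multiple of $r^{1-n}\Psi'(r)$.

Assume first that $C$ and $D$ are smooth convex bodies of positive curvature. For a unit vector $\nu$, let $c=c(\nu)$ and $d=d(\nu)$ be their boundary points with outer normal $\nu$. The map $(\nu,\tau)\mapsto c+\tau d$ is a diffeomorphism from $S^{n-1}\times(0,+\infty)$ onto $\mathbb R^n\setminus C$, and $u(c+\tau d)=\tau$. Its Jacobian is
$$
J(\nu,\tau)=\langle d,\nu\rangle\det\big(A_C(\nu)+\tau A_D(\nu)\big),
$$
where $A_C,A_D$ are the Hessians of the two support functions, restricted to $\nu^\perp$. These are positive definite, so $J(\nu,\cdot)$ is a polynomial with nonnegative coefficients.

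Let $\varrho=\varrho(\nu)\le R$ be the distance from the origin to the line $c+\mathbb Rd$. For $r>R$, the ray $\tau\mapsto c+\tau d$ leaves $r\mathbb B$ at
$$
\tau_\nu(r)=\frac1{\|d\|}\left(r\sqrt{1-\varrho^2/r^2}-\frac{\langle c,d\rangle}{\|d\|}\right).
$$
Consequently,
$$
\Psi(r)=\int_{S^{n-1}}\int_0^{\tau_\nu(r)}\tau J(\nu,\tau)\,d\tau\,d\nu.\tag{10}
$$
With the principal square root, $\tau_\nu$ is holomorphic on $\Omega$, and
$$
|\tau_\nu(r)|\le T(r):=(|r|+2R)/\eta.
$$
The inner integral in (10) is a polynomial in $\tau_\nu(r)$ with nonnegative coefficients. So (10) defines a holomorphic function on $\Omega$, which satisfies
$$
|\Psi(r)|\le\int_{S^{n-1}}\int_0^{T(r)}\tau J(\nu,\tau)\,d\tau\,d\nu\le T(r)\operatorname{vol}\big(C+T(r)D\big).\tag{11}
$$

In general, approximate $C$ and $D$ in the Hausdorff metric by smooth convex bodies of positive curvature [8, Section 3.4], keeping the same $R$ and $\eta$. The corresponding functions $u$ converge locally uniformly, since
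$$
u(x)=\max\Big\{0,\ \max_{\|\nu\|=1}\frac{\langle x,\nu\rangle-\delta_C^*(\nu)}{\delta_D^*(\nu)}\Big\}.
$$
The corresponding holomorphic functions therefore converge to $\Psi$ on $(R,+\infty)$. By (11), they are locally uniformly bounded on $\Omega$. Montel's theorem provides the required extension. ■

Remark 13 of [4] shows that a linear composition of a translated Euclidean norm may fail to be M-decomposable. Such a composition can even lie outside the linear span of the M-decomposable functions.

**Corollary 10** *Let $n\ge2$. Define the M-decomposable function $f(x,t):=\|(x,t-1)\|$ on $\mathbb R^n\times\mathbb R$, and the linear mapping $Ax:=(x,0)$. Then $f\circ A=\sqrt{1+\|\cdot\|^2}$ has infinite length.*

**Proof.** Otherwise, Theorem 9 and the identity theorem would give a holomorphic function $M$ on the connected set $\mathbb C\setminus[-R,R]$ with $M(r)^2=1+r^2$. This is impossible, because $1+r^2$ has a simple zero at $r=i$. ■

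Finally, the Lipschitz condition in Theorem 1 cannot be relaxed to a weaker modulus of continuity, even if the conclusion is weakened to finite length.

**Corollary 11** *Let $n\ge2$, and let $\omega:(0,+\infty)\to(0,+\infty)$ satisfy $\omega(t)/t\to+\infty$ as $t\downarrow0$. There is a convex function $F:\mathbb R^n\to\mathbb R$ of infinite length such that $\operatorname{dom}F^*=\mathbb B$ and*
$$
|F^*(p)-F^*(p')|\le\omega(\|p-p'\|)
$$
*for all distinct $p,p'\in\mathbb B$ with $\|p-p'\|$ sufficiently small.*

**Proof.** Choose $\tau_1=1$ and $0<\tau_{m+1}\le\tau_m/2$ so that $\omega(t)\ge(m+2)t$ whenever $m\ge2$ and $0<t\le\tau_m$. The function
$$
\psi(v):=\sum_{m\ge1}\max\{0,v-1+\tau_m\}
$$
is continuous, convex and nondecreasing on $[0,1]$. Let $F$ be the conjugate of the function equal to $\psi(\|p\|)$ on $\mathbb B$ and to $+\infty$ elsewhere.

Let $p,p'\in\mathbb B$ and $t:=\|p-p'\|\in(\tau_{m+1},\tau_m]$, with $m\ge2$. Then
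$$
|F^*(p)-F^*(p')|\le\sum_{j\geq1}\min\{t,\tau_j\}\le mt+2\tau_{m+1}\le\omega(t).
$$

On the other hand, $\psi$ has slope $m$ on $[1-\tau_m,1-\tau_{m+1}]$. Hence
$$
M_F(r)=\max_{0\le v\le1}\big(rv-\psi(v)\big)
$$
fails to be differentiable at every positive integer. By Theorem 9, $\ell(F)=+\infty$. ■

**Remark 12** Corollary 7 does not cover the Euclidean norm for $n\ge3$, whose dual ball has no two-dimensional face. We do not know whether Corollary 5(a) remains true in those dimensions.

## References

[1] M.A. Goberna, E. González, J.E. Martínez-Legaz, M.I. Todorov, Motzkin decomposition of closed convex sets, *J. Math. Anal. Appl.* 364 (2010), 209-221.

[2] M.A. Goberna, J.E. Martínez-Legaz, M.I. Todorov, On Motzkin decomposable sets and functions, *J. Math. Anal. Appl.* 372 (2010), 525-537.

[3] J.E. Martínez-Legaz, D. Noll, W. Sosa, Non-polyhedral extensions of the Frank-and-Wolfe theorem, arXiv:1805.03451.

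[4] J.E. Martínez-Legaz, L. Thibault, A subdifferential characterization of Motzkin decomposable functions, version of May 24, 2017.

[5] B.D. Moldovan, C. Pintea, Conditions for the preservation of Motzkin decomposability and the Pareto bordered property under addition, *J. Convex Anal.* 32 (2025), 1145-1157.

[6] J.V. Pereira, L. Pirio, *An Invitation to Web Geometry*, arXiv:1107.0595.

[7] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[8] R. Schneider, *Convex Bodies: The Brunn-Minkowski Theory*, second expanded edition, Cambridge University Press, Cambridge, 2014.

[9] M. Weimann, Trace et calcul résiduel: une nouvelle version du théorème d'Abel inverse. Formes abéliennes, *Ann. Fac. Sci. Toulouse Math.* 16 (2007), 397-424.
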